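# Sharing Measurements Across Time: A Sharp Security vs Privacy Inequality for Linear Mechanisms and Low-Rank Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsystem that withholds measurements from a neighbor protects some of its states, but it also conceals some attacks on that neighbor. We ask what changes when a linear privacy mechanism may combine measurements taken at different times, and the attack enters through $r$ fixed but unknown directions. Consider a fully measured interconnection signal of dimension $n$. Let $c$ be the smallest fraction of the energy of such an attack, disguised as an interconnection signal, that the shared data retain. Let $p$ be the smallest hidden fraction of a linear function of the trajectory that involves $s$ state combinations. We prove that, for every block length, positive $c$ and $p$ satisfy

$$\arcsin\sqrt c+\arcsin\sqrt p+\arcsin\sqrt{\tfrac rn}+\arcsin\sqrt{\tfrac sn}\le\frac\pi2+2\arcsin\sqrt{\tfrac1n}.$$

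For $1\le r,s<n$, equality is attainable exactly when $\min\{r,s\}=1$. Random mechanisms with long enough blocks reach every pair $(c,p)$ for which the left side is below $\pi/2$. Both levels can be positive if and only if $r+s<n$, or $r+s=n$ and $\min\{r,s\}=1$. If the attacked subsystem measures its full state, the coupling is injective and no artificial noise is added, then $c$ determines the worst-case signal to noise ratio of the $\chi^2$ detector up to a factor independent of the block length.

## 1. Introduction

In an interconnected system, an attack on one subsystem can look exactly like a legitimate signal from another. Telling the two apart requires measurements from the neighbor, who may regard them as confidential. Katewa, Anguluri and Pasqualetti [1] model this conflict with a mechanism that, at each time step, projects the measurements onto a subspace and adds noise. The projection makes some state components impossible to estimate. They also show that attacks entering along these components vanish from the detector [1, Lemma 3.1].

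Two features of their model suggest a way around this limitation. The detector works on batches of data, so the mechanism could mix measurements from different times. Also, the attack enters through a matrix that is unknown but constant, so its trajectory has low rank. This leads to our question: *can a subsystem hide every one of its states while leaving its neighbor no undetectable attack direction, and how well can it do both?*

**Related Work:** The detector of [1] is closely related to those in [2], and the trade-off caused by additive noise is studied further in [3]. Conflicts between privacy and detection have also been established for opacity [4] and for Fisher information [5]. Sensor outputs are coded against stealthy attacks in [6], where protection depends on the attacker not having learned the code. Our mechanisms are public.

The mathematical problem is to find a space of matrices that, together with its orthogonal complement, is far from all low-rank matrices. Over finite fields, spaces without low-rank elements are used for error control and secrecy in network coding [7]. Their dimensions over $\mathbb C$ and $\mathbb R$ are discussed in [8, 9]. With noisy data, what matters is the *angle* to the low-rank matrices. For random complex subspaces, its limit follows from the work of Collins and Nechita [10] and Belinschi, Collins and Nechita [11]. For arbitrary subspaces, the best bounds we know are those of Johnston and Kribs [12, Theorem 4.15], which leave a constant gap to the random value. Theorem 5.2 reduces the gap to $\arcsin\sqrt{1/n}$ (see Remark 3).

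Our constructions use known tools: Hurwitz–Radon matrices, as in space-time block codes [13], and Gordon's escape theorem [14].

**Contributions:** We consider linear mechanisms acting on a fully measured interconnection signal. First, we define a detection level and a privacy level, and relate them to the detector of [1] and to the worst-case estimation error. Second, we prove the inequality in the abstract, which is our main result, and determine when equality is attainable. Third, we show that random mechanisms achieve it up to the term $2\arcsin\sqrt{1/n}$, which identifies the achievable region as $n\to\infty$. Fourth, we determine for every $n$ exactly when both levels can be positive.

**Mathematical notation:** We write $(\cdot)^{\mathsf T}$, $(\cdot)^+$ and $\otimes$ for the transpose, pseudo-inverse and Kronecker product. Norms are Euclidean for vectors and spectral for matrices, and $\|b\|_W^2=b^{\mathsf T}Wb$. A signal $u(0),\dots,u(T-1)\in\mathbb R^n$ is stacked into $u\in\mathbb R^{nT}$. We identify $u$ with the $n\times T$ matrix whose columns are the $u(k)$, and $\operatorname{Rank}(u)$ is the rank of this matrix. For $z\in[0,1]$, let

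$$\theta(z)\triangleq\arcsin\sqrt z,\qquad\text{so that}\qquad\theta(z)+\theta(1-z)=\pi/2 .$$

## 2. Problem Formulation

Following [1], the monitored Subsystem 1 evolves as

$$x_1(k+1)=A_1x_1(k)+B_1x(k)+a(k)+w(k),\qquad y_1(k)=C_1x_1(k)+v_1(k).\tag{1}$$

Here $x_1(k)\in\mathbb R^{n_1}$, the interconnection signal is $x(k)\in\mathbb R^n$ with $n\ge2$, and $a(k)=B^a\tilde a(k)$ is the attack. The attack has *at most $r$ channels* if $\operatorname{Rank}(B^a)\le r$. Both $B^a$ and $\tilde a$ are otherwise arbitrary, and may be chosen with knowledge of the mechanism. The initial state and the white noises $w,v_1$ are independent zero-mean Gaussian, with covariances $\Sigma_0\ge0$, $\Sigma_w>0$ and $\Sigma_{v_1}>0$.

*Assumption 1:* Subsystem 1 knows its own model and the mechanism. As in [1], it treats $x$ and $a$ as unknown deterministic signals. □

*Assumption 2:* The matrices $B_1$ and $C_1$ have full column rank. A neighbor measures $y(k)=x(k)+v(k)$, where $v(k)\sim\mathcal N(0,I_n)$ is independent white noise. □

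The condition on $B_1$ says that $x$ contains only those components of the neighbor's state that affect Subsystem 1. The identity covariance is a choice of coordinates for $x$.

Over a block of $T$ steps, the neighbor shares

$$\tilde y=Sy+\rho,\qquad S\in\mathbb R^{L\times nT},\qquad\rho\sim\mathcal N(0,\Sigma_\rho),\tag{2}$$

where $S$ has full row rank, $0<L<nT$, and $\rho$ is independent artificial noise with $\Sigma_\rho\ge0$. The number of scalars shared per step is $m\triangleq L/T$, which need not be an integer. Let $P\triangleq S^+S$ be the orthogonal projection onto $\operatorname{Im}(S^{\mathsf T})$.

A mechanism is *memoryless* if $S$ is block diagonal in time. The mechanisms of [1] are memoryless, with $S=I_T\otimes S_0$.

**Definition 1 (Detection and privacy levels).** For integers $1\le r,s\le n-1$, let

$$c_r\triangleq\min_{\|u\|=1,\ \operatorname{Rank}(u)\le r}\|Pu\|^2,\qquad p_s\triangleq\min_{\|f\|=1,\ \operatorname{Rank}(f)\le s}\|(I-P)f\|^2 .\tag{3}$$

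Replacing $P$ by $I-P$ exchanges the two kinds of level and replaces $m$ by $n-m$. We call the result the *complementary* mechanism.

Sections 3 and 4 explain what these levels measure. Section 5 studies which pairs $(c_r,p_s)$ are achievable.

**Remark 1 (Several blocks or neighbors).** A submatrix of a matrix of rank at most $r$ has rank at most $r$. Hence repeating a mechanism over consecutive blocks leaves its levels unchanged. Likewise, if the entries of $x$ belong to several neighbors, each with its own mechanism, then each level is the minimum of the neighbors' levels. □

## 3. Detection of low-rank attacks

The detector of [1] applies to (2) without change, and it does not use $r$. Let $\mathbf B=I_T\otimes B_1$, and let $F$ be the block lower triangular matrix with blocks $C_1A_1^{i-j}$. The stacked local measurements at times $1,\dots,T$ are

$$y_L=F(a+\mathbf Bx)+v_L,\qquad v_L\sim\mathcal N(0,\Sigma_L),\quad\Sigma_L>0 .$$

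The estimate $\hat x=S^+\tilde y$ has mean $Px$ and covariance $\tilde H^+$, where

$$\tilde H=S^{\mathsf T}(SS^{\mathsf T}+\Sigma_\rho)^{-1}S\le P,$$

with equality when $\Sigma_\rho=0$.

Let the columns of $M$ be a basis of $\operatorname{Null}([F\mathbf B(I-P)]^{\mathsf T})$. The detector applies a $\chi^2$ test to $M^{\mathsf T}(y_L-F\mathbf B\hat x)$. Its noncentrality parameter, or signal to noise ratio (SNR), is

$$\lambda(a)=a^{\mathsf T}F^{\mathsf T}M(M^{\mathsf T}\Sigma M)^{-1}M^{\mathsf T}Fa,\qquad\Sigma=\Sigma_L+F\mathbf B\tilde H^+\mathbf B^{\mathsf T}F^{\mathsf T}.$$

For fixed false alarm probability and degrees of freedom, the detection probability increases with $\lambda$ [1, Lemmas 3.3 and 3.4]. An attack is *detectable* if $\lambda(a)>0$.

The following constants do not depend on $T$ or on the mechanism:

$$\nu=\|\Sigma_w\|+\|A_1\Sigma_0A_1^{\mathsf T}\|+(1+\|A_1\|)^2\|C_1^+\|^2\|\Sigma_{v_1}\|,\qquad\mu=\sigma_{\min}(B_1)^2,\qquad\kappa=\frac{\mu}{\mu+\nu}.$$

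**Lemma 3.1 (Detection level and SNR).** Under Assumptions 1 and 2, write $a=\mathbf Bu+a_\perp$ with $u=\mathbf B^+a$. Then:

(i) if $a_\perp=0$, then $\lambda(a)\le\|Pu\|^2$;

(ii) if $\Sigma_\rho=0$, then $\lambda(a)\ge\kappa\|Pu\|^2+\|a_\perp\|^2/\nu$;

(iii) every nonzero attack with at most $r$ channels is detectable if and only if $c_r>0$.

*Proof:* We claim that

$$\lambda(a)=\min_{\xi\in\mathbb R^{nT}}\ \|F(a-\mathbf B\xi)\|^2_{\Sigma_L^{-1}}+\xi^{\mathsf T}\tilde H\xi .\tag{4}$$

To see this, split $\xi$ into its components in $\operatorname{Im}(\tilde H)=\operatorname{Im}(P)$ and in $\operatorname{Im}(I-P)$. Minimize over the first using Lemma A.1(i), and then over the second using Lemma A.1(ii). Choosing $\xi=u$ in (4) gives (i).

Let $E$ map $y_L$ to the signal with entry $C_1^+y_1(1)$ at time $0$ and entries $C_1^+y_1(k+1)-A_1C_1^+y_1(k)$ at times $k\ge1$. By (1), $EF=I$. The vector $Ev_L$ is a sum of three independent terms, due to $w$, $x_1(0)$ and $v_1$. Their covariances are bounded by the three terms of $\nu$, so $E\Sigma_LE^{\mathsf T}\le\nu I$. Thus, for every $b$,

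$$\|b\|^2=(E^{\mathsf T}b)^{\mathsf T}Fb\le\sqrt\nu\,\|b\|\,\|Fb\|_{\Sigma_L^{-1}} .$$

When $\Sigma_\rho=0$, the expression in (4) is therefore at least

$$\frac{\|a_\perp\|^2+\mu\|u-\xi\|^2}{\nu}+\|P\xi\|^2 .$$

Minimizing over $\xi$ gives (ii).

Since $F$ is injective, (4) vanishes exactly when $a=\mathbf Bu$ with $Pu=0$. Such an attack has the same rank as $u$, which gives (iii). ■

The attacks $a=\mathbf Bu$ imitate the interconnection and are invisible without shared data. Over those with $\|u\|=1$ and at most $r$ channels, the worst SNR is at most $c_r$. Without artificial noise it is at least $\kappa c_r$, and $\kappa\to1$ as the local noise and initial uncertainty vanish.

The test has $\operatorname{Rank}(M^{\mathsf T}F)=(n_1-n+m)T$ degrees of freedom. This is the same as for a memoryless mechanism with the same $m$ and $T$.

## 4. Privacy of state combinations

A linear function $f^{\mathsf T}x$ has $\operatorname{Rank}(f)\le s$ exactly when it depends only on the trajectories of $s$ fixed combinations of the states. The case $s=1$ includes every state at every time, as well as its time averages, increments and real Fourier coefficients.

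**Lemma 4.1 (Privacy level and estimation error).** Under Assumptions 1 and 2, let

$$\mathcal E(f,R)=\inf_{\hat f}\ \sup_{\|x\|\le R,\ a}\ \mathbb E\big(\hat f(y_L,\tilde y)-f^{\mathsf T}x\big)^2,$$

where the infimum is over all estimators and $a$ is unrestricted. Then

$$R^2\|(I-P)f\|^2\le\mathcal E(f,R)\le R^2\|(I-P)f\|^2+f^{\mathsf T}\tilde H^+f .$$

*Proof:* The estimator $f^{\mathsf T}\hat x$ gives the upper bound. For the lower bound, assume $(I-P)f\ne0$ and consider

$$x=\pm R\,\frac{(I-P)f}{\|(I-P)f\|},\qquad a=-\mathbf Bx .$$

The two choices give the same distribution of $(y_L,\tilde y)$, while $f^{\mathsf T}x=\pm R\|(I-P)f\|$. The average of the two mean squared errors is therefore at least $R^2\|(I-P)f\|^2$. ■

With no data, the error for a unit $f$ is $R^2$. Thus $p_s$ is the fraction of this uncertainty that is guaranteed to remain, however large the signal is. Artificial noise adds only a bounded error and does not change $p_s$. In the terms of [1], $p_s>0$ means that no nonzero function of rank at most $s$ lies in the estimable subspace.

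**Remark 2 (Scope of the guarantee).** Lemma 4.1 also holds for anyone who reads only $\tilde y$. As in [1], it does not cover an observer who knows the neighbor's dynamics. Nor does it cover one who holds $y_L$ and can rule out attacks or bound their rank. □

**Lemma 4.2 (Memoryless mechanisms).** Every memoryless mechanism, including a time-varying one, has $c_r=0$ or $p_s=0$.

*Proof:* Here $P=\operatorname{diag}(P(0),\dots,P(T-1))$, and a signal supported at time $0$ has rank at most one. If $P(0)\ne I$, a vector in its null space gives $c_r=0$. If $P(0)=I$, then $p_s=0$. ■

## 5. Trade-off between detection and privacy levels

The results of this section concern only the projection $P$, and hold for every plant.

### 5.1 A bound for all linear mechanisms

We start with the elementary bound

$$c_r\le1-r/n,\qquad\text{that is,}\qquad\theta(c_r)+\theta(r/n)\le\pi/2 .\tag{5}$$

To obtain it, take a unit $z\in\operatorname{Null}(P)$. Its $r$ largest squared singular values sum to at least $r/n$. Its normalized rank-$r$ truncation $u$ therefore satisfies $\|(I-P)u\|^2\ge(u^{\mathsf T}z)^2\ge r/n$.

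The next lemma brings in the sharing rate $m$. We add random attack channels one at a time and follow the resulting Schur complements. This computation is familiar from random matrix theory. Here $P$ is arbitrary, and Jensen's inequality takes the place of concentration.

**Lemma 5.1 (A tridiagonal inequality).** Suppose $c\triangleq c_r>0$. For all real $\psi_0,\dots,\psi_{r-1}$, with $\psi_r=0$,

$$\sum_{k=0}^{r-1}\Big(\sqrt{c(n-k)}\,\psi_k+\sqrt{(1-c)(k+1)}\,\psi_{k+1}\Big)^2\le m\sum_{k=0}^{r-1}\psi_k^2 .\tag{6}$$

*Proof:* By continuity, it suffices to prove (6) for each $c\in(0,c_r)$. Let

$$\alpha_k=cn+(1-2c)k,\qquad\beta_k=\sqrt{c(1-c)k(n-k+1)} .$$

The left side of (6) equals $\sum_{k=0}^{r-1}\alpha_k\psi_k^2+2\sum_{k=1}^{r-1}\beta_k\psi_{k-1}\psi_k$.

Let $o_1,\dots,o_n$ be a uniformly random orthonormal basis of $\mathbb R^n$, and define the $T\times T$ blocks

$$P_{ij}=(I_T\otimes o_i)^{\mathsf T}P\,(I_T\otimes o_j).$$

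The block matrix $[P_{ij}]$ is an orthogonal projection of trace $mT$. Its distribution is invariant under permutations of the block indices.

Let $P_{[k]}=[P_{ij}]_{i,j\le k}$ and $Y_k=P_{[k]}-cI$. Signals with values in the span of $o_1,\dots,o_k$ have rank at most $k$. Hence

$$Y_k\ge(c_r-c)I>0\qquad\text{for }1\le k\le r .$$

In particular, all expectations below are finite.

Fix $0\le k\le r-1$. For $j>k$, let $W_j$ be the column of blocks $P_{1j},\dots,P_{kj}$, and let

$$Z_{k,j}=P_{jj}-cI-W_j^{\mathsf T}Y_k^{-1}W_j .$$

Terms involving $Y_0$ are understood to be absent. The matrix $Z_{k,k+1}$ is the Schur complement of $Y_k$ in $Y_{k+1}$, so it is positive definite. The matrices $Z_{k,j}$, $j>k$, have a common distribution. Thus

$$d_k\triangleq\frac1T\,\mathbb E\sum_{j>k}\operatorname{Tr}Z_{k,j}=\frac{n-k}{T}\,\mathbb E\operatorname{Tr}Z_{k,k+1}>0 .$$

Since $[P_{ij}]$ is a projection,

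$$\sum_{j>k}W_jW_j^{\mathsf T}=P_{[k]}-P_{[k]}^2=c(1-c)I+(1-2c)Y_k-Y_k^2 .$$

Also, $\sum_{j>k}\operatorname{Tr}(P_{jj}-cI)=(m-cn)T-\operatorname{Tr}Y_k$. When these are substituted into $d_k$, the terms $\operatorname{Tr}Y_k$ cancel, and we get

$$d_k=m-\alpha_k-\frac{c(1-c)}{T}\,\mathbb E\operatorname{Tr}Y_k^{-1}.\tag{7}$$

For $k\ge1$, the $k$ diagonal blocks of $Y_k^{-1}$ have a common distribution, and the last one is $Z_{k-1,k}^{-1}$. Jensen's inequality, applied to a uniformly chosen eigenvalue of $Z_{k-1,k}$, gives

$$\frac1T\,\mathbb E\operatorname{Tr}Y_k^{-1}=\frac kT\,\mathbb E\operatorname{Tr}Z_{k-1,k}^{-1}\ge\frac{kT}{\mathbb E\operatorname{Tr}Z_{k-1,k}}=\frac{k(n-k+1)}{d_{k-1}} .$$

By (7), $m-\alpha_0=d_0$ and $m-\alpha_k\ge d_k+\beta_k^2/d_{k-1}$ for $1\le k\le r-1$. The right side of (6) minus its left side is therefore at least

$$d_{r-1}\psi_{r-1}^2+\sum_{k=1}^{r-1}\Big(\sqrt{d_{k-1}}\,\psi_{k-1}-\frac{\beta_k}{\sqrt{d_{k-1}}}\,\psi_k\Big)^2\ge0 .\qquad■$$

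The block length does not appear in (6). The numbers $\alpha_k,\beta_k$ are the recurrence coefficients of the Krawtchouk polynomials with parameters $(n,c)$. The lemma thus says that $m$ is at least the largest zero of the polynomial of degree $r$. Such zeros play a similar role in the linear programming bound for codes [15]. A suitable choice of $\psi$ turns this into a closed form.

**Theorem 5.2 (Detection level vs sharing rate).** Every mechanism (2) with $c_r>0$ satisfies

$$\theta(c_r)+\theta(r/n)\le\theta(m/n)+\theta(1/n).\tag{8}$$

The inequality is strict unless $r=1$ or $m=n-1$.

*Proof:* Let $\sigma=r/n$, $\varphi=\theta(\sigma)$ and $\vartheta=\theta(c_r)$. By (5), $\vartheta+\varphi\le\pi/2$. Choose

$$\psi_k=(r-k)\sqrt{\pi_k},\qquad\pi_k=\binom nk\sigma^k(1-\sigma)^{n-k},\qquad0\le k\le r .$$

Define $\xi,\eta,e,g\in\mathbb R^r$, indexed by $0\le k\le r-1$, by

$$\xi_k=\sqrt{n-k}\,\psi_k,\qquad\eta_k=\sqrt{k+1}\,\psi_{k+1},$$

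$$e=\xi\cos\varphi+\eta\sin\varphi,\qquad g=\xi\sin\varphi-\eta\cos\varphi .$$

Then $\|e\|^2+\|g\|^2=\|\xi\|^2+\|\eta\|^2=n\|\psi\|^2$.

Let $h_k=\sigma(n-k)\pi_k=(1-\sigma)(k+1)\pi_{k+1}$, with $h_{-1}=0$. Direct substitution gives

$$g_k=\sqrt{h_k},\qquad e_k=\sqrt{h_k}\,\big[(r-k)\cot\varphi+(r-k-1)\tan\varphi\big].\tag{9}$$

Moreover, $h_k-h_{k-1}=\sigma(n-k)\pi_k-(1-\sigma)k\pi_k=(r-k)\pi_k$. Summation by parts yields

$$\|\psi\|^2=\sum_{k=0}^{r-1}(r-k)(h_k-h_{k-1})=\sum_{k=0}^{r-1}h_k=\|g\|^2 .$$

Hence $\|g\|=\|\psi\|$ and $\|e\|=\sqrt{n-1}\,\|\psi\|$. Lemma 5.1 and the triangle inequality now give

$$\begin{aligned}\sqrt m\,\|\psi\|&\ge\|\xi\sin\vartheta+\eta\cos\vartheta\|=\|e\sin(\vartheta+\varphi)-g\cos(\vartheta+\varphi)\|\\&\ge\big[\sqrt{n-1}\,\sin(\vartheta+\varphi)-\cos(\vartheta+\varphi)\big]\|\psi\|\\&=\sqrt n\,\sin\big(\vartheta+\varphi-\theta(1/n)\big)\,\|\psi\| .\end{aligned}$$

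The last angle lies in $[0,\pi/2]$, so (8) follows.

If $r\ge2$, then (9) shows that $e$ and $g$ are linearly independent. The triangle inequality is then strict unless $\vartheta+\varphi=\pi/2$. In that case, equality in (8) forces $m=n-1$. ■

**Theorem 5.3 (Security vs privacy inequality).** For every $T$, every mechanism (2) with $c_r>0$ and $p_s>0$ satisfies

$$\theta(c_r)+\theta(p_s)+\theta(r/n)+\theta(s/n)\le\frac\pi2+2\,\theta(1/n).\tag{10}$$

The inequality is strict if $r,s\ge2$.

*Proof:* Theorem 5.2, applied to the complementary mechanism, gives

$$\theta(p_s)+\theta(s/n)\le\theta(1-m/n)+\theta(1/n).$$

Adding this to (8) gives (10). If $r,s\ge2$, equality would require both $m=n-1$ and $m=1$. This is impossible, since $n>r\ge2$. ■

Thus four requirements draw on one budget of about a right angle: the detection level, the privacy level, the number of attack channels, and the number of jointly protected state combinations.

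**Remark 3 (Comparison with known subspace bounds).** Theorem 5.2 holds over $\mathbb C$ with the same proof, using a random unitary basis and conjugate transposes. Let $\Pi$ be an orthogonal projection on $\mathbb C^n\otimes\mathbb C^T$ of rank $\tau nT$, with $0<\tau<1$. The norm $\|\Pi\|_{S(r)}$ of [12] is the maximum of $\|\Pi u\|^2$ over unit $u$ of rank at most $r$. Taking $P=I-\Pi$ gives

$$\|\Pi\|_{S(r)}\ge\sin^2\Big(\min\big\{\tfrac\pi2,\ \theta(\tau)+\theta(r/n)-\theta(1/n)\big\}\Big).$$

For a random $\Pi$, the limit as $T\to\infty$ is the same expression without $\theta(1/n)$ [11, Proposition 3.6 and Theorem 5.2]. Random subspaces are therefore optimal up to this angle.

For instance, let $\tau=r/n=1/4$, $T\ge n$ and $n\to\infty$. The two bounds of [12, Theorem 4.15] give at most $1/2$. Our bound gives $3/4$, which is the random value. The bounds of [12] can still be stronger in other regimes, such as very small $\tau$. □

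### 5.2 Mechanisms that attain equality

A *Hurwitz–Radon family* consists of orthogonal $T\times T$ matrices $U_1,\dots,U_n$ with $U_i^{\mathsf T}U_j+U_j^{\mathsf T}U_i=0$ for $i\ne j$. A standard example with $T=2^n$ is

$$U_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(n-i)} .$$

These matrices only permute samples and change their signs. For $n=2,4,8$, families exist with $T=n$ [13].

For an integer $1\le m\le n-1$, the Schur–Horn theorem [16] provides a real $n\times n$ orthogonal projection $G$ of rank $m$ with constant diagonal $m/n$. Write $G=S_0^{\mathsf T}S_0$, where $S_0\in\mathbb R^{m\times n}$ has orthonormal rows. Let $y^{(i)}\in\mathbb R^T$ be the record of sensor $i$, and share

$$\tilde y^{(l)}=\sum_{i=1}^n(S_0)_{li}\,U_i\,y^{(i)},\qquad l=1,\dots,m .\tag{11}$$

Each record is first transformed by its own $U_i$, and then a selection of the type used in [1] is applied.

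**Theorem 5.4 (Attainment of the bound).** Mechanism (11) has $c_1=m/n$ and $p_1=1-m/n$. For $m=1$, it has $p_s=1-s/n$ for all $1\le s\le n-1$. Consequently, equality in (10) is attainable if and only if $\min\{r,s\}=1$.

*Proof:* The matrix $S$ of (11) has orthonormal rows, so $\|Pu\|=\|Su\|$. Let $u$ be the rank-one matrix $bt^{\mathsf T}$. Since $U_i^{\mathsf T}U_j$ is skew-symmetric for $i\ne j$,

$$\|Su\|^2=\sum_{i,j}G_{ij}b_ib_j\,t^{\mathsf T}U_i^{\mathsf T}U_jt=\frac mn\|b\|^2\|t\|^2 .$$

This gives $c_1$ and $p_1$.

Now let $m=1$, and write $f=\sum_{j=1}^sb_jt_j^{\mathsf T}$ with orthonormal $b_j$. Then

$$\|Sf\|\le n^{-1/2}\sum_j\|t_j\|\le\sqrt{s/n}\,\|f\| .$$

Thus $p_s\ge1-s/n$. The reverse inequality is (5) for the complementary mechanism.

These values give equality in (10) for $r=1$ and every $s$. The complementary mechanism gives equality for $s=1$ and every $r$. Theorem 5.3 excludes all other cases. ■

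In particular, sharing one scalar per step keeps every single-channel attack detectable, whatever the value of $n$.

### 5.3 Random mechanisms

We next treat all $r$ and $s$, with blocks whose length is proportional to $n$ for a fixed margin.

**Theorem 5.5 (Achievable levels).** Let $c,p\in(0,1)$, and suppose that

$$\alpha\triangleq\theta(c)+\theta(r/n)\quad\text{and}\quad\beta\triangleq\theta(p)+\theta(s/n)\quad\text{satisfy}\quad\alpha+\beta<\frac\pi2 .$$

Let $\Delta=1-(\sin^2\alpha+\sin^2\beta)^{1/2}>0$ and $t>0$, and choose

$$T\ge\frac{2(n+2+t)^2}{n\Delta^2},\qquad L=\Big\lceil\big(\sqrt{nT}\sin\alpha+n+1+t\big)^2\Big\rceil .$$

If $S\in\mathbb R^{L\times nT}$ has independent standard Gaussian entries, then $c_r\ge c$ and $p_s\ge p$ with probability at least $1-2e^{-t^2/2}$.

*Proof:* Note that $T\ge n$. Let $b=n+1+t$, so that

$$\sqrt{nT}\sin\alpha+b\le\sqrt L\le\sqrt{nT}\sin\alpha+b+1 .$$

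The planar vector $(\sqrt L,\ \sqrt{nT}\sin\beta+b)$ then has norm at most $\sqrt{nT}(1-\Delta)+\sqrt2(b+1)\le\sqrt{nT}$. Hence $\sqrt{nT-L}\ge\sqrt{nT}\sin\beta+b$.

The subspaces $\operatorname{Null}(S)$ and $\operatorname{Im}(S^{\mathsf T})$ are each uniformly distributed, with codimensions $L$ and $nT-L$. Apply Lemma A.2 to the first with $(r,\theta(c))$ and to the second with $(s,\theta(p))$. A union bound completes the proof. ■

Theorems 5.3 and 5.5 differ only by $2\theta(1/n)\le\pi/\sqrt n$, uniformly in $r$ and $s$. They therefore determine the boundary of the achievable region as $n\to\infty$.

### 5.4 When both levels can be positive

**Theorem 5.6 (Feasibility).** Let $1\le r,s\le n-1$. A mechanism (2) with $c_r>0$ and $p_s>0$ exists for some $T$ if and only if

$$r+s<n,\qquad\text{or}\qquad r+s=n\ \text{ and }\ \min\{r,s\}=1 .$$

*Proof:* If $r+s<n$, then $\theta(r/n)+\theta(s/n)<\pi/2$, and Theorem 5.5 applies with small $c,p$ and $t=2$. If $\min\{r,s\}=1$, use Theorem 5.4.

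Conversely, suppose both levels are positive. For each $r$-dimensional subspace $V\subset\mathbb R^n$, the map $S$ is injective on $\mathbb R^T\otimes V$. Hence $L\ge rT$, and likewise $nT-L\ge sT$. Thus $r+s\le n$.

It remains to exclude $r+s=n$ with $r,s\ge2$. In this case $L=rT$, so $S$ restricts to an isomorphism $\mathbb R^T\otimes V\to\mathbb R^L$ for every $V$. We use a characteristic class argument, a standard tool for spaces of real matrices. The facts we need are in [17].

Fix orthogonal subspaces $V_0,W\subset\mathbb R^n$ of dimensions $r-2$ and $4$. Take $V=V_0\oplus V'$, where $V'$ ranges over the oriented planes in $W$. These planes form the smooth quadric surface $\mathcal Q\cong S^2\times S^2$ in $\mathbb{CP}^3$. Let $\gamma$ be the bundle over $\mathcal Q$ with fiber $V'$. Its Euler class $e(\gamma)$ is, up to sign, the hyperplane class. Its first Pontryagin class $e(\gamma)^2$ therefore evaluates to $\pm2$ on $\mathcal Q$.

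The bundle with fiber $\mathbb R^T\otimes V$ is the sum of $T$ copies of $\gamma$ and a trivial bundle. The cohomology of $\mathcal Q$ has no torsion, so the first Pontryagin class of this sum is $T\,e(\gamma)^2\ne0$. But $S$ trivializes this bundle, which is a contradiction. ■

Exchanging the roles of sensors and time in the dimension count shows that $T\ge r+s$ is also necessary. Blocks of length proportional to $n$ are therefore unavoidable when $r+s$ is proportional to $n$.

## 6. Examples

Consider the system of [1, Example 1], where $n=2$ and Assumption 2 holds once the neighbor's sensor noise is normalized. If the neighbor shares one of its two sensors, that state is exposed and attacks along the other interconnection are undetectable.

Now let $T=2$, and share the same amount of data in the form

$$\tilde y=\frac1{\sqrt2}\begin{bmatrix}y^{(1)}(0)-y^{(2)}(1)\\ y^{(1)}(1)+y^{(2)}(0)\end{bmatrix}.$$

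This is (11) for the $2\times2$ real orthogonal design. For $u(k)=b\,\tilde a(k)$, the entries of $\sqrt2\,Su$ are the real and imaginary parts of $(b_1+\mathrm ib_2)(\tilde a(0)+\mathrm i\tilde a(1))$. Hence $c_1=p_1=1/2$. Every nonzero single-channel attack is detectable, and no state at any time lies in the estimable subspace.

For $n=T=8$ and $m=1$, mechanism (11) shares 8 numbers in place of 64. It has $c_1=1/8$ and $p_1=7/8$, and it still has $p_7=1/8$.

Finally, let $r=s=n/10$, and ask for the largest possible value of $\min\{c_r,p_s\}$. By Theorem 5.5, every value below $\sin^2(\pi/4-\theta(0.1))=0.2$ is achievable. By Theorem 5.3, no mechanism exceeds $0.286$ when $n=100$, and this upper bound tends to $0.2$ as $n\to\infty$. For memoryless mechanisms the value is zero.

## 7. Conclusion

A memoryless mechanism that withholds measurements always leaves an undetectable attack direction. A linear mechanism that mixes measurements across time can keep all $r$-channel attacks detectable while protecting all functions of $s$ state combinations, exactly in the range of Theorem 5.6. The two levels obey inequality (10), which is attained when $\min\{r,s\}=1$ and is asymptotically tight for all $r$ and $s$.

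We have not determined the entire achievable region for finite $n$. The undecided part lies in a band of angular width $2\theta(1/n)$. It also remains to treat subsystems that measure only part of their state, where the signal that imitates an attack need not have low rank.

## APPENDIX

**Lemma A.1.** Let $\Sigma>0$ and $H\ge0$, and let $K$ and $b$ have compatible dimensions.

(i) $\min_{\xi\in\operatorname{Im}(H)}\|b-K\xi\|^2_{\Sigma^{-1}}+\xi^{\mathsf T}H\xi=b^{\mathsf T}(\Sigma+KH^+K^{\mathsf T})^{-1}b$.

(ii) If the columns of $M$ are a basis of $\operatorname{Null}(K^{\mathsf T})$, then $\min_\xi\|b-K\xi\|^2_{\Sigma^{-1}}=b^{\mathsf T}M(M^{\mathsf T}\Sigma M)^{-1}M^{\mathsf T}b$.

*Proof:* In (i), put $\xi=(H^+)^{1/2}\zeta$. The minimum is the least value of $\|\omega\|^2+\|\zeta\|^2$ subject to $\Sigma^{1/2}\omega+K(H^+)^{1/2}\zeta=b$. The minimum-norm formula gives the claim.

In (ii), the minimum is the squared norm of the projection of $\Sigma^{-1/2}b$ onto $\operatorname{Im}(\Sigma^{-1/2}K)^\perp=\operatorname{Im}(\Sigma^{1/2}M)$. ■

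**Lemma A.2.** Let $T\ge n$, $t>0$ and $\delta>0$, with $\alpha\triangleq\delta+\theta(r/n)\le\pi/2$. Let $\mathcal V$ be a uniformly random subspace of $\mathbb R^{nT}$ of codimension $L<nT$, where

$$\sqrt L\ge\sqrt{nT}\sin\alpha+n+1+t .$$

With probability at least $1-e^{-t^2/2}$, every unit $u$ of rank at most $r$ is at distance at least $\sin\delta$ from $\mathcal V$.

*Proof:* Let $\mathcal D$ be the closed set of unit vectors within angle $\delta$ of some unit vector of rank at most $r$. It suffices to show that $\mathcal V$ misses $\mathcal D$.

Realize $\mathcal V$ as the null space of an $L\times nT$ standard Gaussian matrix $\Gamma$. Let $Z$ be an $n\times T$ standard Gaussian matrix, and let $w(\mathcal D)=\mathbb E\max_{z\in\mathcal D}\langle Z,z\rangle$. Gordon's theorem [14] gives

$$\mathbb E\min_{z\in\mathcal D}\|\Gamma z\|\ge\frac L{\sqrt{L+1}}-w(\mathcal D)\ge\sqrt L-\frac12-w(\mathcal D).\tag{12}$$

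Write $Z=(ZZ^{\mathsf T})^{1/2}O$, where $O$ has orthonormal rows. For a unit $u$ of rank at most $r$, the inner product $\langle O,u\rangle$ is at most the sum of the singular values of $u$, hence at most $\sqrt r$. Since $\|O\|_F=\sqrt n$, the angle between $O$ and $u$ is at least $\pi/2-\theta(r/n)$. The triangle inequality for angles then gives $\langle O,z\rangle\le\sqrt n\sin\alpha$ for all $z\in\mathcal D$.

If $\sigma_i$ are the singular values of $Z$, then

$$\mathbb E\|Z-\sqrt T\,O\|_F^2=\mathbb E\sum_{i=1}^n(\sigma_i-\sqrt T)^2\le\frac1T\,\mathbb E\|ZZ^{\mathsf T}-TI\|_F^2=n(n+1).$$

Therefore $w(\mathcal D)\le\sqrt{nT}\sin\alpha+n+\tfrac12$, and the expectation in (12) is at least $t$. The minimum in (12) is a 1-Lipschitz function of $\Gamma$. By Gaussian concentration, it vanishes with probability at most $e^{-t^2/2}$. ■
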